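# Free Migration between Groups at Voting in the Stochastic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study voting on independent normal capital increments when the $n$ participants may form any number of open groups and move between them one at a time. Each group votes by its total gain, decisions are made by simple majority, and the ratio of the mean increment to its deviation is $O(n^{-1/2})$. If the initial groups have at most $K$ members, then a number of egoists of order $K^2$ suffices for best-response migration in random order to unite a large society with high probability. This order cannot be lowered. Every stable structure whose groups have size $o(n)$ consists, apart from $o(n)$ participants, of asymptotically equal groups, and it performs asymptotically like a society of egoists. In the neutral environment, every stable structure gives each participant at least $\sqrt{8/(5\pi)}-o(1)$ of the optimal expected increment, and this constant is sharp.

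## 1. INTRODUCTION

Malishevskii showed that a suitably composed agenda can lead a majority of egoists to impoverish everyone [1]. In the model of voting in a stochastic environment [2, 3], the agenda is random. Even so, egoists lose capital in a moderately unfavorable environment, an effect known as the "pit of losses" [4]. A remedy was put forward in [2, 3]: a group that votes in its common interest attracts egoists until its interest becomes that of society. This scenario is now called the "snowball of cooperation." The same papers raise the possibility of several groups, and [2] leaves their interaction for further study.

Subsequent work treated one or two groups [5–8]. The closest study is that of Chebotarev and Ivanova [8]. They map the beneficial changes of affiliation and find, in particular, that under simple majority beneficial transfers between two groups increase the imbalance of their sizes. In the theory of voting power, Gelman [9] described the formation of blocs as a prisoner's dilemma, and Eguia [10] studied stable blocs in a different model.

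Here the number of groups is unrestricted, and we ask when the snowball absorbs its competitors and what happens if it does not. We work with simple majority and with environments whose mean increment is at most of the order of the gain due to voting. Theorem 1 finds, up to a constant factor, the number of egoists that ensures unification. With fewer egoists, three or more equal groups can stop the snowball, because newcomers then prefer the *smallest* group. Theorem 2 describes all stable structures without large groups and shows that they retain the pit of losses. Theorem 3, for the neutral environment, gives the exact asymptotic guarantee that freedom of movement provides to every participant.

The model is as follows. A proposal is a vector $(d_1,\dots,d_n)$ of independent capital increments with distribution $N(\mu,\sigma^2)$. The participants are partitioned into groups of sizes $w_1\ge\dots\ge w_m$. We call the partition a *structure* and regard an egoist as a group of size one. All groups follow the second voting principle of [3].

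**Principle B.** *All members of a group support a proposal exactly when the sum of their increments is positive.*

A proposal is accepted if it receives more than $n/2$ votes. The *payoff* $u_j$ is the expected one-step capital increment of a member of group $j$. The *options* of a participant are to stay, to join another group (possibly an egoist), or to become an egoist. A structure is *stable* if nobody can strictly increase his payoff by a move of his own.

**Migration rule.** *At each stage one participant is chosen uniformly at random, independently of the past. He stays if this is a best option, and otherwise takes any best option.*

We write $M$ for expectation, $[x]$ for the integer part, and $f$ and $F$ for the standard normal density and distribution function. Put
$$\rho=\mu/\sigma,\qquad z=\rho\sqrt n,\qquad \kappa=\sqrt{2/\pi}.$$
Throughout, $|z|\le z_0$ for an arbitrary fixed $z_0$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $z_0$, unless stated otherwise.

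No decision rule gives a higher mean payoff than accepting exactly the proposals with a positive sum. The *united society*, consisting of a single group, therefore attains the optimum
$$u^*=\frac{\sigma}{\sqrt n}\bigl(zF(z)+f(z)\bigr)>0 .$$

A group of size $k$ votes "for" with probability $p_k=F(\rho\sqrt k)$. Let $q_k=1-p_k$; an empty group is assigned a fair vote of weight zero. For $k\le n$,
$$p_k,\ q_k,\ f(\rho\sqrt k)\ge c,\qquad |p_k-q_k|\le|\rho|\sqrt k,\qquad |p_{k+1}-p_k|\le|\rho|. \tag{1}$$
Let $X_j=\pm1$ be the vote of group $j$. The *margin* of a family of groups is the sum of $w_jX_j$ over that family. By (1) and the Cauchy–Schwarz inequality, every family satisfies
$$\Bigl|M\sum w_jX_j\Bigr|\le z_0\Bigl(\sum w_j^2\Bigr)^{1/2}. \tag{2}$$
Finally, let $S$ be the margin of the whole society, and let
$$\Pi=P\{S>0\},\qquad \beta_j=P\{-w_j<S-w_jX_j\le w_j\}$$
be the probabilities that the proposal is accepted and that group $j$ is pivotal.

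## 2. LEMMAS ON THE PIVOT PROBABILITIES

All lemmas are proved in the Appendix. The first restates the formulas of [3, 8] for an arbitrary structure.

**Lemma 1.** *We have $u_j=\mu\Pi+\sigma v_j$, where $v_j=f(\rho\sqrt{w_j})\,\beta_j/\sqrt{w_j}$.*

**Lemma 2.** *Let $P_0$ be the distribution of the votes for $\mu=0$. Every event $E$ determined by the votes satisfies $P(E)\ge cP_0(E)^2$. If $E$ is invariant under the reversal of all votes, then $P(E)\ge cP_0(E)$.*

The next two lemmas describe opposite situations. Many egoists make the distribution of the vote count smooth. With few egoists, an odd number of nearly equal groups leaves a gap in this distribution at the threshold.

**Lemma 3.** *Let $R$ be the number of votes "for" in a family of groups of size at most $K$ that includes at least $\ell_1\ge\max(4,K^2)$ egoists. Let $s^2$ be the variance of $R$. Then for every integer $x$,*
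$$P\{R=x\}=\frac1s\left[f\Bigl(\frac{x-MR}{s}\Bigr)+O\Bigl(\frac{K}{\sqrt{\ell_1}}\Bigr)\right],\qquad P\{R=x\}\le\frac{C}{s+|x-MR|}.$$

**Lemma 4.** *Consider $m'\ge1$ groups of sizes $k$ or $k+1$, of which $r$ have size $k+1$, together with $\ell'$ egoists. Suppose that $r+\ell'+1\le\varepsilon k^2$, where $\varepsilon\le1/400$. Let $Y$ be the sum of the votes $X_j$ of the $m'$ groups, and let $T$ be the margin of the whole family. Then:*

*(i) $P\{|Y|\le1,\ |T-kY|<k/2\}\ge c/\sqrt{m'}$;*

*(ii) if $m'$ is odd, then $P\{|T|\le10\}\le C\varepsilon/(k\sqrt{m'})$.*

**Lemma 5.** *In a stable structure, for all $i$ and $j$,*
$$v_i\ge(1-C|\rho|)\,v_j\sqrt{\frac{w_j}{w_j+1}}-C\rho^2 .$$

The last two lemmas concern the neutral environment $\mu=0$. There $\beta_j=M(X_j\operatorname{sgn}S)$ is the Penrose–Banzhaf power of group $j$, and $u_j/u^*=\beta_j\sqrt{n/w_j}$. We use the following result of Haagerup [11]: the function
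$$H(s)=\frac2\pi\int_0^\infty\frac{1-|\cos(x/\sqrt s)|^s}{x^2}\,dx=\frac{2}{\sqrt{\pi s}}\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}$$
increases for $s>0$ and tends to $\kappa$. Part (ii) below is his argument for the Khintchine inequality, with the exponents left free.

**Lemma 6.** *Let $\mu=0$, and let the weights $w_j\ge0$ be not all zero. Then:*

*(i) $1/3\le\sum\beta_j^2\le1$;*

*(ii) if $r_j>0$ and $\sum r_j\le1$, then $\beta_j\ge\sqrt{r_j}\,H(1/r_j)$ for some $j$.*

**Lemma 7.** *Let $\mu=0$, and consider stable structures with $n\to\infty$. Put $t=\min_j u_j/u^*$. Then $1/6\le t^2\le1$ and*
$$t^2w_j\le n\beta_j^2\le t^2(w_j+1)\quad\text{for all }j. \tag{3}$$
*The number of groups of size $1$ or $2$ is $o(n)$. Suppose further that the number $m_3$ of groups of size $3$ is at least $\delta n$ for a fixed $\delta>0$, and that not all groups have size $3$. Then, for large $n$, every other group has size at least $c(\delta)n$, and the pivot probability $\beta_{(3)}$ of a group of size $3$ satisfies*
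$$m_3\beta_{(3)}^2\le\frac1{2\pi}+o(1).$$

## 3. OUTCOMES OF FREE MIGRATION

### 3.1. The Critical Number of Egoists

**Theorem 1.** *For every $z_0$ there are $C_0$ and $n_0$ such that the following holds for $n\ge n_0$ and $|z|\le z_0$.*

*(a) Let the initial structure have any number of groups of size at most $K$, and let it include $\ell\ge C_0K^2$ egoists. With probability at least $1-6n^{-1/5}$, migration ends in the united society after at most $n$ moves.*

*(b) Let the initial structure consist of an odd number $m\ge3$ of groups of size $K$ and of $\ell$ egoists, where $\ell+1\le K^2/C_0$. With probability one, migration ends in a stable structure of $m$ groups whose sizes differ by at most one.*

The critical number does not depend on $n$. For example, by (b) with $\ell=0$, an odd number of equal groups of a sufficiently large fixed size is stable. By (a), a fixed number of egoists is enough to unite such a society, however large it is.

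*Proof.* Fix a participant, the *mover*, and count all group sizes without him. Consider two options: groups of sizes $a>b\ge0$, where $b=0$ means being alone. Put $W=a+b+1$ and keep the remaining groups fixed.

Let $U(x)=\mu\Pi(x)+\sigma v(x)$ be the payoff in a group of size $x$ when the other group of the pair has size $W-x$. Let $\beta(x)$ be its pivot probability. The two options give $U(a+1)$ and $U(b+1)$. Let $A(y)$ be the probability of acceptance when the pair casts $y$ votes "for," and put $g(y)=A(y+1)-A(y)$. Then
$$\beta(x)=q_{W-x}\sum_{y=0}^{x-1}g(y)+p_{W-x}\sum_{y=W-x}^{W-1}g(y). \tag{4}$$
Changing first the weights of the pair and then its voting probabilities, we get from (1)
$$|\Pi(x+1)-\Pi(x)|\le g(x)+g(W-x-1)+2|\rho|\bigl(A(W)-A(0)\bigr). \tag{5}$$

*Part (a).* Put $\varepsilon=K/\sqrt\ell\le C_0^{-1/2}$, so that $K\le\varepsilon\sqrt n$. Suppose that all groups, except possibly one, have size at most $K$. We show that the best options are exactly the largest groups in each of two situations.

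*First situation: at least $\ell/2$ of the other participants are egoists.* Let $a$ be the largest size, so that $b\le K$. Let $R$ count the votes "for" outside the pair, and let $s\ge c\sqrt\ell$ be its deviation. We have $g(y)=P\{R=[n/2]-y\}$ and, by (2), $MR=(n-W)/2+O(s)$. Lemma 3 gives, for some $\theta=O(1)$,
$$g(y)=\frac1s\left[f\Bigl(\theta+\frac{W/2-y}{s}\Bigr)+O(\varepsilon)\right],\qquad g(y)\le\frac{C}{s+|y-W/2|}. \tag{6}$$
We will choose a large constant $L\ge4$, and then $C_0$ so large that $L\varepsilon$ is small.

Let $a>LK$. Both sums in (4) for $x=a+1$ contain all $y$ with $|y-W/2|\le\min(s,a/4)$, and $g(y)\ge c/s$ for these $y$. The sums for $x=b+1$ contain only $y$ with $|y-W/2|\ge a/4$. Hence
$$v(a+1)\ge\frac{c\sqrt a}{s+a},\qquad v(b+1)\le\frac{C\sqrt K}{s+a}.$$
Also $\Pi(b+1)=\Pi(a)$ by symmetry, and $A(W)-A(0)\le\min(1,CW/s)$. Thus (5) gives
$$|\rho|\,|\Pi(a+1)-\Pi(b+1)|\le\frac{C(|\rho|+\rho^2a)}{s+a}\le\frac{C}{s+a}.$$
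These constants do not depend on $L$. For $L$ large enough, $U(a+1)>U(b+1)$.

Let $a\le LK$. Then $W/s$ and $|\rho|W$ are $O(L\varepsilon)$. By (6), $g(y)=g_0(1+O(L\varepsilon))$ for $0\le y<W$, where $g_0=f(\theta)/s$. By (4) and (1),
$$\beta(x)=xg_0(1+O(L\varepsilon)),\qquad \beta(x+1)-\beta(x)=g_0(1+O(L\varepsilon)).$$
Thus $\beta(x+1)\ge(1+0.9/x)\beta(x)$. Since $x\le W\le\sqrt n$, for large $n$ we have
$$\frac{v(x+1)}{v(x)}\ge e^{-\rho^2/2}\,\frac{1+0.9/x}{\sqrt{1+1/x}}\ge1+\frac{0.2}{x}.$$
Consequently $v(x+1)-v(x)\ge cg_0/\sqrt x\ge cg_0n^{-1/4}$. On the other hand, (5) gives $|\rho|\,|\Pi(x+1)-\Pi(x)|\le Cg_0n^{-1/2}$. So $U$ strictly increases on $\{1,\dots,W\}$, as required.

*Second situation: the largest group has size $a\ge n^{4/5}-1$.* Whatever the mover does, the squared sizes of the other groups sum to at most $2n^{3/2}$. By (2) and Hoeffding's inequality, the largest group determines the outcome except with probability $O(\exp(-cn^{1/10}))$. Up to errors of order $\sigma\exp(-cn^{1/10})$, the mover therefore gets $\mu p_a$ outside this group and
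$$\mu p_{a+1}+\frac{\sigma f(\rho\sqrt{a+1})}{\sqrt{a+1}}$$
inside it. Since $\mu(p_{a+1}-p_a)\ge0$, being inside is strictly better.

Now follow the process. As long as one of the two situations holds, the first stage produces a unique largest group, which we call the leader. Every outsider chosen later joins the leader. A chosen member stays, since without him the leader is still one of the largest groups. The other groups only shrink.

The first $\lceil n^{4/5}\rceil$ distinct participants to be chosen form a uniformly random set. By Markov's inequality, it contains fewer than $\ell/3$ of the initial egoists with probability at least $1-6n^{-1/5}$. On this event the first situation lasts until the second begins, and the second lasts forever. Everyone is eventually chosen and moves at most once. This proves (a).

*Part (b).* Suppose that the current structure has $m$ groups of sizes $k$ or $k+1$, with $k\ge K$, and some egoists. Suppose also that the number of egoists plus the number of groups of size $k+1$ is at most $\ell$. We show that the best options are exactly the smallest of the $m$ groups. It follows that group members never move, that each chosen egoist joins a smallest group, and that these suppositions persist. This will prove (b).

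Put $\varepsilon=1/C_0$ and $\eta=\varepsilon/(k\sqrt m)$. First compare two of the $m$ groups, of sizes $a>b$. If the mover belongs to one of the $m$ groups, then without him it is a smallest one, and it suffices to compare it with each of the others. So we may assume that the $m-2$ groups outside the pair have sizes $k$ or $k+1$.

Let $T$ be the margin outside the pair, and put $A_*=P\{T>0\}$. For $b+1\le x\le a+1$ we have $|2x-W|\le3$. By Lemma 4(ii), both $A(x)$ and $A(W-x)$ equal $A_*+O(\eta)$. Define
$$\varphi_\rho(x)=\Bigl(\rho F(\rho\sqrt x)+\frac{f(\rho\sqrt x)}{\sqrt x}\Bigr)F\bigl(\rho\sqrt{W-x}\bigr).$$
Separating the cases in which both groups vote "for" and both vote "against," we obtain
$$U(x)/\sigma=\rho A_*+\bigl(A(W)-A_*\bigr)\varphi_\rho(x)+\bigl(A_*-A(0)\bigr)\varphi_{-\rho}(x)+O(\eta/\sqrt k).$$
For real $x$ with $|2x-W|\le3$, differentiation gives, with $y=\rho\sqrt x$,
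$$\varphi_\rho'(x)=-\frac{f(y)}{2x^{3/2}}\Bigl[(1+y^2)F(y)+yf(y)+O(1/k)\Bigr].$$
Here $(1+y^2)F(y)+yf(y)=M(y+N)_+^2\ge c$, where $N$ is standard normal. Since $k\ge\sqrt{C_0}$ is large, both $\varphi'_\rho$ and $\varphi'_{-\rho}$ are at most $-ck^{-3/2}$. By Lemma 4(i),
$$A(W)-A(0)=P\{-W<T\le W\}\ge c/\sqrt m .$$
Therefore, for large $C_0$,
$$U(a+1)-U(b+1)\le\frac{\sigma(-c+C\varepsilon)}{k^{3/2}\sqrt m}<0 .$$

It remains to exclude being alone and pairing with an egoist. For fixed votes, a move changes the total margin by at most $2$. It multiplies the probability of each vector of votes by $1+O(|\rho|)$. Apply Lemma 4(ii) to the current structure. It shows that the values of $\Pi$ under all options agree up to $O(\eta+|\rho|)$, and that under any option a group of size at most $2$ has $v=O(\eta)$.

In a smallest of the $m$ groups, the mover has $v\ge c/\sqrt{mk}$, by Lemma 4(i) applied to the other $m-1$ groups and the egoists. His advantage there is at least
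$$\sigma\bigl(c/\sqrt{mk}-C\eta-C\rho^2\bigr).$$
This is positive for large $C_0$, because $\rho^2\le z_0^2/(mk)$. $\square$

### 3.2. Stable Structures without Large Groups

Put
$$e(z)=zF(\kappa z)+\kappa f(\kappa z).$$
By the normal approximation in [3], the payoff in a society of $n$ egoists is $(\sigma/\sqrt n)(e(z)+o(1))$. The function $yF(-y)/f(y)$ increases and exceeds $2/\pi$ at $y=1.2\kappa$. Hence $e(z)<0$ for $z\le-1.2$. This is the pit of losses.

**Theorem 2.** *Consider any stable structures with $n\to\infty$, $|z|\le z_0$, and $w_1=o(n)$. Put $k=\sum w_j^2/n$. Then, uniformly over groups that together contain $n-o(n)$ participants,*
$$w_j=(1+o(1))k,\qquad u_j=\frac{\sigma}{\sqrt n}\bigl(e(z)+o(1)\bigr).$$
*The mean payoff of the society has the same asymptotic expression.*

Thus a stable system of many small groups has asymptotically the same mean payoff as a society without cooperation.

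*Proof.* Let $I$ be the indicator of acceptance, and let $\xi_j$ be $X_j$ normalized to zero mean and unit variance. Put
$$\gamma_j=M(I\xi_j)=\beta_j\sqrt{p_{w_j}q_{w_j}}.$$
Bessel's inequality gives $\sum\gamma_j^2\le1$, so $\sum w_jv_j^2\le C$. Hence some $v_j$ is at most $C/\sqrt n$. By Lemma 5, all of them are at most $C/\sqrt n$. In particular, $\max_j\gamma_j\to0$.

*Step 1: $w_1/\|w\|\to0$, where $\|\cdot\|$ is the Euclidean norm.* Suppose that $w_1\ge\delta\|w\|$ along a subsequence. Divide the other groups into $L\le C/\delta^2$ blocks, each of which is a single group or has $\sum w_j^2\le w_1^2/2$.

Under $P_0$, all block margins have modulus at most $w_1$ with probability at least $2^{-L}$, by Chebyshev's inequality. Given these moduli, the signs are independent and uniform. At least one choice of signs, found greedily, makes the sum at most $w_1$ in modulus. So group 1 is pivotal with $P_0$-probability at least $4^{-L}/2$. By Lemma 2, this contradicts $\gamma_1\to0$.

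*Step 2: pivot probabilities are proportional to sizes in mean square.* We use the argument of the "$2/\pi$ theorem" for Boolean functions [12, Ch. 5]. Write
$$S=s\Bigl(\theta+\sum a_j\xi_j\Bigr),\qquad \|a\|=1,$$
where $s$ is the deviation of $S$. By (2), $\theta$ is bounded. By Step 1, $\max a_j\to0$. The central limit theorem and the uniform bound on second moments give
$$\Pi=F(\theta)+o(1),\qquad \sum a_j\gamma_j=f(\theta)+o(1).$$
Hence $\|\gamma\|\ge c$, and $N'=\sum\gamma_j\xi_j/\|\gamma\|$ is also asymptotically standard normal. Therefore
$$\|\gamma\|=M(IN')\le M(N'+\theta)_+-\theta\Pi=f(\theta)+o(1).$$
Together these relations imply $\|\gamma-f(\theta)a\|\to0$.

Since $\rho\sqrt{w_j}\to0$ uniformly, $a_j\sim w_j/\|w\|$ and $v_j\sqrt{w_j}=(\kappa+o(1))\gamma_j$. Put $y_j=w_j/k$ and $V_j=\sqrt n\,v_j/(\kappa f(\theta))$. Then
$$\sum_j\frac{w_j}{n}\bigl(V_j-\sqrt{y_j}\bigr)^2\to0,\qquad \sum_j\frac{w_j}{n}\,y_j=1,\qquad V_j\le C. \tag{7}$$

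*Step 3: the sizes are equal.* Call a group typical if $|V_j-\sqrt{y_j}|\le\varepsilon_n$, where $\varepsilon_n\to0$ sufficiently slowly. By (7), the typical groups contain $n-o(n)$ participants. Their values $y_j$ are bounded, and the average of $y_j$ over their members tends to $1$. For typical $i$ and $j$, Lemma 5 gives $y_i\ge y_jw_j/(w_j+1)-o(1)$, that is,
$$w_i\ge w_j-1+\frac1{w_j+1}-o(k).$$
Along a subsequence with $k\to\infty$, this yields $y_i\ge y_j-o(1)$. Along a subsequence with bounded $k$, it yields $w_i\ge w_j$ for large $n$, because the sizes are bounded integers. In both cases the typical $y_j$ differ by $o(1)$. Hence they tend uniformly to $1$, and so do the corresponding $V_j$.

Finally, $p_{w_j}-q_{w_j}=(\kappa+o(1))\rho\sqrt{w_j}$, so
$$\theta=(1+o(1))\,\kappa z\sum_j\frac{w_j}{n}\sqrt{y_j}=\kappa z+o(1).$$
By Lemma 1, $u_j\sqrt n/\sigma=z\Pi+\kappa f(\theta)V_j$. This equals $e(z)+o(1)$ for typical groups and is bounded for all groups. $\square$

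The condition $w_1=o(n)$ is needed. For $\mu=0$ and $k\ge3$, the structure $(4k,4k,k,k,k)$ is stable. Its pivot probabilities are $\frac12,\frac12,\frac14,\frac14,\frac14$, so all payoffs are equal. A single move does not change the decision rule, and thus cannot benefit the mover.

### 3.3. The Guaranteed Capital Increment

If movement is forbidden, a participant outside a majority group gets nothing in the neutral environment. The next theorem covers all stable structures, including those with large groups.

**Theorem 3.** *Let $\mu=0$. For every $\varepsilon>0$ and all sufficiently large $n$, every participant in every stable structure has a payoff of at least*
$$\Bigl(\sqrt{\tfrac{8}{5\pi}}-\varepsilon\Bigr)u^*,\qquad \sqrt{\tfrac{8}{5\pi}}=0.7136\ldots$$
*The constant cannot be increased.*

*Proof.* Put $\tau_0=8/(5\pi)<0.51$.

For sharpness, take the structure $(5,4,\dots,4)$ with an odd number $m$ of groups. Both before and after any single move, the total margin differs from $4\sum_{j\le m}X_j$ by at most $3$. The outcome is therefore decided by the majority of the $m$ groups. Each of them has pivot probability $\beta\sim\kappa/\sqrt m$, and a new egoist has pivot probability zero. A mover either gets zero or ends in a group of size at least $5$, so the structure is stable. In the group of size $5$,
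$$(u_1/u^*)^2=\beta^2(4m+1)/5\to\tau_0 .$$

For the lower bound, suppose that there are stable structures with $n\to\infty$ and $t^2\le\tau<\tau_0$, where $t$ is as in Lemma 7. Clearly $m\ge2$. As in work on the Fourier weight of threshold functions (see [13]), we distinguish cases by the two largest weights.

*Case 1: $w_1+w_2>n/2$.* The first two groups decide the outcome when they agree, so $\beta_1+\beta_2=1$. When they disagree, the outcome is that of the game with weights $(w_1-w_2,w_3,\dots,w_m)$. Its pivot probabilities are $(\beta_1-\beta_2,2\beta_3,\dots,2\beta_m)$. These weights are not all zero, since $(n/2,n/2)$ is unstable: a mover would make his new group decisive and gain. By (3) and Lemma 6(i),
$$t^2\,\frac{n+2}{n}\ge\beta_1^2+\beta_2^2+\frac12\sum_{j\ge3}\beta_j^2=\frac12+\frac{(\beta_1-\beta_2)^2}{2}+\frac18\sum_{j\ge3}(2\beta_j)^2\ge\frac12+\frac1{24}.$$
This contradicts $t^2<0.51$ for large $n$.

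*Case 2: $w_1+w_2\le n/2$.* If $w_1\ge2n/5$, then Chebyshev's inequality gives
$$\beta_1\ge1-\frac{w_2(n-w_1)}{w_1^2}\ge\frac58,$$
whereas (3) gives $\beta_1^2<0.26$ for large $n$. Hence $w_j<2n/5$ for all $j$. Put $h=H(5/2)$ and note that
$$h^2=\tau_0\Bigl(\frac{\Gamma(7/4)}{\Gamma(5/4)}\Bigr)^2>1.028\,\tau_0 .$$
Fix $\lambda\in(1,1.005)$ with $\lambda\tau<\tau_0$, and define
$$r_j=\begin{cases}\lambda\beta_j^2/\kappa^2,& w_j\le50,\\ \lambda\beta_j^2/h^2,& w_j>50.\end{cases}$$
By (3) and $\tau_0=4\kappa^2/5$,
$$r_j\le\frac{\lambda\tau}{\tau_0}\cdot\frac{w_j}{n}\qquad\text{whenever }w_j\ge4. \tag{8}$$
For $w_j>50$ we have $r_j<2/5$, so $H(1/r_j)\ge h$. For $w_j\le50$ we have $r_j=O(1/n)$, so $H(1/r_j)\to\kappa$ uniformly. Thus $\beta_j<\sqrt{r_j}H(1/r_j)$ for all $j$ when $n$ is large. Lemma 6(ii) forces $\sum r_j>1$. We show that this is impossible.

Passing to a subsequence, assume that $m_3/n$ converges. If the limit is zero, then Lemma 7 and (8) give
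$$\sum r_j\le\lambda\tau/\tau_0+o(1)<1 .$$

Let the limit be positive. If all groups have size $3$, then $t\to\kappa$, contrary to $t^2\le\tau$. Otherwise, by Lemma 7, there are $O(1)$ other groups, and $B=m_3\beta_{(3)}^2\le1/(2\pi)+o(1)$. By (3), $B\le4\tau m_3/n$, and the other groups satisfy
$$\sum_{w_j\ne3}\beta_j^2\le\tau\Bigl(1-\frac{3m_3}{n}\Bigr)+o(1)\le\tau_0-\frac34B+o(1).$$
Consequently,
$$\frac1\lambda\sum r_j\le\frac{\pi B}{2}+\frac{\tau_0-3B/4}{h^2}+o(1)\le\frac14+\frac{49}{64}\,\frac{\tau_0}{h^2}+o(1)<0.995 .$$
The middle inequality holds because the expression increases with $B$. Again $\sum r_j<1$. $\square$

Simple majority is the only threshold $\alpha\in(0,1)$ with a guarantee of this kind. Let $\mu=0$, and suppose that acceptance requires more than $\alpha n$ votes, with $\alpha\ne1/2$. There are infinitely many $m$ for which the fractional part of $\alpha m$ lies in $[1/3,2/3]$. For these $m$, a structure of $m$ groups of size $4$ is stable, because a single move does not change the decision rule. Its pivot probabilities, and hence all its payoffs, are exponentially small in $n$.

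## 4. CONCLUSIONS

Under simple majority and for $|\mu|/\sigma=O(n^{-1/2})$, the snowball of cooperation overcomes any number of competing groups if the number of egoists is a sufficiently large multiple of the squared maximum group size. With a sufficiently small multiple, an odd number of equal groups can absorb the egoists and remain stable. All stable structures without large groups reproduce the performance of egoists, including the pit of losses. In the neutral environment, no stable structure of a large society leaves anyone with less than 71% of the optimal increment.

Several questions remain open. We have not determined the constant in the critical number of egoists, classified the stable structures with large groups, or proved that migration converges from every initial structure. For $\mu=0$, the worst asymptotic ratio of the *mean* payoff in a stable structure to $u^*$ is only located between $\sqrt{8/(5\pi)}$ and $\sqrt{2/\pi}$.

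## APPENDIX

**Proof of Lemma 1.** Let $D\sim N(\mu,\sigma^2/w_j)$ be the mean proposed increment of group $j$. By symmetry among the members, $u_j=M(DI)$, where $I$ is the indicator of acceptance. Write $I=I_0+I_1\mathbf 1_{\{D>0\}}$, where $I_1$ indicates that the group is pivotal and $(I_0,I_1)$ is independent of $D$. Then
$$u_j=\mu\Pi+\beta_j\,M\bigl((D-\mu)\mathbf 1_{\{D>0\}}\bigr),$$
and the last expectation equals $\sigma f(\rho\sqrt{w_j})/\sqrt{w_j}$. The calculation remains valid if the voting weights differ from the sizes. $\square$

**Proof of Lemma 2.** By (1), $4p_kq_k=1-(p_k-q_k)^2\ge\exp(-C\rho^2k)$. Hence $Q=\prod_j4p_{w_j}q_{w_j}\ge c$. Summing over vectors of votes $x$, the Cauchy–Schwarz inequality gives
$$P_0(E)^2\le P(E)\sum_x\frac{P_0(x)^2}{P(x)}=\frac{P(E)}{Q}.$$
For an invariant event, use $P(x)+P(-x)\ge2\sqrt{P(x)P(-x)}=2\sqrt Q\,P_0(x)$. $\square$

**Proof of Lemma 3.** Let $\psi\ge0$ be unimodal, so that its superlevel sets are intervals. If the distribution functions of $Z$ and $Z'$ differ by at most $\Delta$, then $|M\psi(Z)-M\psi(Z')|\le2\Delta\sup\psi$.

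Write $R=B+Y$, where $B$ counts the votes of $[\ell_1/2]$ egoists. Then $\operatorname{Var}Y\ge s^2/2$. By the Berry–Esseen theorem, the distribution functions of $Y$ and $B$ are within $CK/s$ and $C/\sqrt{\ell_1}$, respectively, of the normal ones with the same means and variances.

In $P\{R=x\}=P\{x-\frac12<B+Y\le x+\frac12\}$, first replace $Y$ by its normal counterpart. Conditionally on $Y$, this probability is a unimodal function of $Y$ bounded by $C/\sqrt{\ell_1}$. The error is therefore $O(K/(s\sqrt{\ell_1}))$. Next replace $B$. Now the unimodal function is bounded by $C/s$, so the error is $O(1/(s\sqrt{\ell_1}))$. The resulting normal probability is $s^{-1}f((x-MR)/s)+O(s^{-2})$. This proves the first formula, using only $\ell_1\ge2$.

For the second formula, split the family into two parts. Divide the egoists evenly and the other groups greedily, so that the variances differ by at most $K^2$. Each variance is at least $c\ell_1\ge cK^2$, and hence at least $cs^2$. By the first formula, each part takes any given value with probability at most $C/s$. If $R=x$, one part deviates from its mean by at least $|x-MR|/2$, which has probability at most $2s/|x-MR|$, and the other takes a prescribed value. Thus $P\{R=x\}\le C\min(1/s,\,1/|x-MR|)$. $\square$

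**Proof of Lemma 4.** (i) The event is invariant under reversal, so by Lemma 2 we may take $\mu=0$. Then $P\{|Y|\le1\}\ge c/\sqrt{m'}$. Given $Y=y$ with $|y|\le1$, two distinct group votes satisfy
$$M(X_iX_j\mid Y=y)=\frac{y^2-m'}{m'(m'-1)}\le0 .$$
Hence $M((T-kY)^2\mid Y=y)\le r+\ell'\le\varepsilon k^2$, and Chebyshev's inequality applies.

(ii) Let $k_*\in\{k,k+1\}$ be the more frequent size, and put $Z=T-k_*Y$. This is a sum of $N\le r+\ell'$ independent signs. It does not involve the votes of the groups of size $k_*$, of which there are at least $m'/2$. By (1) and the Cauchy–Schwarz inequality, any partial sum of $Z$ has mean $O(\sqrt N)$, and hence third absolute moment $O(N^{3/2})$.

Split $Z$ into two halves. If $Z=y\ne0$, one half has modulus at least $|y|/2$ and the other takes a prescribed value. For $N\ge1$, the latter has probability at most $C/\sqrt N$. Therefore $P\{Z=y\}\le CN/|y|^3$.

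Now let $|x|\le10$. The event $T=x$ requires $Y=j$ and $Z=x-k_*j$ for some odd $j$. Here $|x-k_*j|\ge k|j|/2$, since $k\ge20$. Given the votes entering $Z$, the event $Y=j$ has probability at most $C/\sqrt{m'}$. Summing over $j$ gives $P\{T=x\}\le CN/(k^3\sqrt{m'})$, which proves (ii). $\square$

**Proof of Lemma 5.** Let a participant move from group $i$ to group $j\ne i$. Consider an auxiliary procedure in which both groups decide according to their new composition but keep their old voting weights. An emptied group tosses a fair coin.

The true procedure is obtained from it by transferring one vote from $i$ to $j$. This can change an outcome only to the one preferred by the enlarged group $j$. So the mover's true payoff is at least his auxiliary payoff, which is
$$\mu\Pi'+\frac{\sigma f(\rho\sqrt{w_j+1})\,\beta_j'}{\sqrt{w_j+1}} .$$
By (1), the probability of every vector of votes has changed by a factor $1+O(|\rho|)$. Thus $\Pi'=\Pi+O(|\rho|)$ and $\beta_j'=\beta_j(1+O(|\rho|))$. The density has changed by the factor $e^{-\rho^2/2}$. By stability, the displayed payoff is at most $\mu\Pi+\sigma v_i$, which gives the assertion. $\square$

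**Proof of Lemma 6.** We have $\sum w_j\beta_j=M|S|$. By Hölder's inequality and $MS^4\le3\|w\|^4$, we get $M|S|\ge\|w\|/\sqrt3$. The Cauchy–Schwarz inequality then gives the lower bound in (i). The upper bound is Bessel's inequality.

For (ii), the weighted inequality of arithmetic and geometric means gives
$$1-\prod_j\cos(w_jx)\ge\sum_j r_j\bigl(1-|\cos(w_jx)|^{1/r_j}\bigr).$$
Multiply by $2/(\pi x^2)$ and integrate over $x>0$. The left side becomes $M|S|$, so
$$\sum w_j\beta_j\ge\sum w_j\sqrt{r_j}\,H(1/r_j).\qquad\square$$

**Proof of Lemma 7.** The inequalities (3) follow from the definition of $t$ and Lemma 5 with $\rho=0$. Summing them and using Lemma 6(i) gives $1/6\le t^2\le1$.

Suppose that, for some $k\in\{1,2,3\}$, there are at least $\delta n$ groups of size $k$. Constants may now depend on $\delta$. Take one group of size $k$ and another of size $a$, and let $T$ be the margin of the rest. Put
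$$g(x)=P\{T=x\},\qquad G(x)=M\operatorname{sgn}(x+T).$$
The function $g$ is even, $G$ is odd and nondecreasing, and $G(x+1)-G(x)=g(x)+g(x+1)$ for integer $x$. Consecutive probabilities of a symmetric binomial distribution with $N$ trials differ by $O(1/N)$. Hence
$$g(x+2k)=g(x)+O(1/n). \tag{A.1}$$
The pivot probabilities of the two chosen groups are
$$\beta_{(a)}=\frac{G(a+k)+G(a-k)}2,\qquad \beta_{(k)}=\frac{G(a+k)-G(a-k)}2 .$$

First take $a=k$. By (3), $G(2k)\ge c/\sqrt n$. After a move between the two groups, the enlarged group has pivot probability $(G(2k)+G(2))/2$. Stability therefore requires
$$\frac{G(2)}{G(2k)}\le\sqrt{1+1/k}-1. \tag{A.2}$$
For $k=1$ this is false. For $k=2$, (A.1) gives $G(4)=2G(2)+O(1/n)$, so it is false for large $n$. This proves the assertion about sizes $1$ and $2$.

From now on let $k=3$. We first exclude every fixed group size $a'\ne3$ for large $n$.

Suppose that a group has a fixed size $a'$ not divisible by $3$. Keep two groups of size $3$ as the chosen pair. By (A.1),
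$$4G(2)-G(6)=2g(0)+4g(1)-2g(3)+O(1/n).$$
Reversing the vote of the group of size $a'$ shows that $g(3)\le g(3+2a')+g(3-2a')$. Both arguments are congruent to $\pm1$ modulo $6$, so $g(3)\le2g(1)+O(1/n)$. Thus $G(2)/G(6)\ge1/4-o(1)$. This contradicts (A.2), since $\sqrt{4/3}-1<0.16$.

Now choose a pair of sizes $a>3$ and $3$. By (A.1), for every integer $x$,
$$G(x+3)-G(x-3)=2\beta_{(3)}+O(|x-a|/n). \tag{A.3}$$
If $a$ is a fixed multiple of $3$, then (A.3) and the oddness of $G$ give $\beta_{(a)}=(a/3)\beta_{(3)}+O(1/n)$. Lemma 5 requires $\beta_{(3)}/\sqrt3\ge\beta_{(a)}/\sqrt{a+1}$, that is, $a^2\le3(a+1)+o(1)$. This is false for $a\ge6$. So every fixed size other than $3$ is excluded.

For arbitrary $a>3$, the difference in (A.3) is at least $\beta_{(3)}\ge c/\sqrt n$ whenever $|x-a|\le c_1\sqrt n$, with $c_1$ small enough. Summing over those $x=a,a-6,\dots$ in this range that are at least $3$ gives
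$$\beta_{(a)}\ge\frac{G(a+3)}2\ge\frac{c\min(a,\sqrt n)}{\sqrt n}.$$
Together with (3), this implies $a\le C$ or $a\ge cn$. The first alternative has been excluded.

Finally, let $a\ge cn$ be the size of one of the other groups. Let $Y$ be the sum of the votes of all groups of size $3$, and let $T'$ be the margin of the remaining groups. Reversing the vote of the group of size $a$ changes $T'$ by $2a$, so $P\{|T'|<a\}\le1/2$. If $|T'|\ge a$, then $\operatorname{sgn}(3Y+T')=\operatorname{sgn}T'$ unless $3|Y|\ge a$. Since $Y$ is centered and independent of $T'$,
$$m_3\beta_{(3)}=M\bigl(Y\operatorname{sgn}(3Y+T')\bigr)\le\frac12M|Y|+2M\bigl(|Y|\mathbf 1_{\{3|Y|\ge a\}}\bigr)\le\frac12M|Y|+\frac{6m_3}{a}.$$
The right side is $(\kappa/2+o(1))\sqrt{m_3}$, and $\kappa^2/4=1/(2\pi)$. $\square$
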